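\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\buf}{\mathrm{buf}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\lmin}{\lambda_{\min,\ell}}

\title{\textbf{Competing Bandits in Non-Stationary Matching Markets:\\ A Short Proof and a Correction}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ghosh, Sankararaman, Ramchandran, Javidi and Mazumdar (2022) proposed the algorithm \texttt{DNCB} for serial dictatorship markets with slowly drifting preferences, and stated gap-dependent regret bounds for $2$ and for $N$ agents. We show that these theorems are false as printed, and give a short, self-contained proof of them after two corrections. First, we let the algorithm set arms aside one at a time; the printed algorithm can have linear regret where the claimed bound is sublinear. Second, the \emph{forced exploration} term of the agent ranked $r$ uses the smallest gap among all higher ranked agents; with the gap of Agent $r-1$ alone, no algorithm satisfies the theorem. Nothing else is lost. We obtain the $2$ agent bound as stated, and the $N$ agent bound without its rank-dependent prefactors. The proof applies one successive elimination inequality inside a fixed block of time. It needs no estimate on the length or the number of the algorithm's random phases.
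\end{abstract}

\section{Introduction}
\label{sec:intro}

In an online matching market, agents learn their preferences while competing for the same resources, and those preferences may change as they learn. \citet{ghosh} studied this problem under slow drift. Their algorithm, Decentralized Non-stationary Competing Bandits (\texttt{DNCB}), alternates between exploration and commitments of data-dependent length. Their main theorem bounds the regret of each agent by a sum over blocks of time. A block costs about $k\log T/\lambda$ for the agent's own gap $\lambda$, and about $k\log T/\lambda'^2$ for the gap $\lambda'$ of a higher ranked agent. The aim of this paper is a simple proof of this guarantee.

\textbf{Model Overview:} There are $N$ agents and $k\ge N$ arms, and all arms rank the agents in the same way. In each of $T$ rounds every agent requests an arm, and each requested arm serves its highest ranked applicant. The mean rewards are unknown and move by at most a known amount $\delta$ per round. Agents may announce commitments on a black board.

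\textbf{Why is the analysis challenging?} Commitments start and end at random times, which differ between agents. The original analysis follows these random phases. It distinguishes cases according to which agent is ready to commit first, bounds each exploration period from above and each phase from below, and counts the phases of one agent inside a phase of another. The length estimates are taken from Lemmas 4, 5 and 7 of \citet{kg}, which are proved there for two arms. We know of no simpler analysis.

\subsection{Our Contributions}

We do not prove the theorems of \citet{ghosh} literally as printed, because they are false. We prove them with the corrections below. All references to their statements are to the arXiv version of June 2022.

\subsubsection{Algorithms}
We keep the black board, the round robin exploration, the windowed test and the data-dependent buffer of \texttt{DNCB}. We apply the test to pairs of arms, so that a beaten arm is skipped (``snoozed'') until its buffer expires. The resulting algorithm, \texttt{DNCB-S}, is still asynchronous, and it makes no use of the blocks.

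\subsubsection{Technical novelty}
The proof rests on one observation: a successful test has enough margin to be correct throughout any block in which it is used. Hence an arm that is best at \emph{some} time of a block is \emph{never} snoozed in that block, and the round robin samples it as often as any other arm, up to one pull. The usual stationary argument for successive elimination then works inside the block. It bounds both an agent's own regret and the time for which it holds up lower ranked agents. All ranks are treated at once, and the only outside fact used is the sub-Gaussian tail bound.

\subsubsection{Counterexamples}
Section~\ref{sec:false} shows that the algorithm has to be changed, already for the top ranked agent. It also shows that the $N$ agent bound has to be changed, whatever the algorithm. Our change replaces the gap of Agent $r-1$ by the smallest gap of Agents $1,\dots,r-1$. This agrees with the informal description that precedes the original theorem, and makes no difference for two agents.

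\section{Related work}

\paragraph{Bandits and Matching Markets}
Regret in matching markets was formalized by \citet{liu}. For stationary serial dictatorships, \citet{ucbd3} gave a decentralized algorithm and a lower bound caused by the exploration of higher ranked agents. Our Proposition~\ref{prop:bound} adapts their change of measure. \citet{wangli} matched that lower bound by successive elimination, tracing each blocked round back to the exploration of a higher ranked agent. We charge forced exploration in the same spirit. \citet{muthirayan} handle changing preferences by centrally coordinated restarts. Our model, good event and dynamic gap, and the notion of forced exploration, are those of \citet{ghosh}. A later version of that work calls the algorithm \texttt{NSCB}; we make no claim about that version.

\paragraph{Non-Stationary Bandits}
Snoozing, the buffer, the detectable gap and the block length originate in the two-armed algorithm \texttt{SnoozeIt} of \citet{kg}. Treating a short block as nearly stationary is standard for algorithms that restart in every block \citep{besbes}; here the blocks appear only in the analysis. Successive elimination is due to \citet{evendar}. \citet{suk} obtains gap-dependent rates for it in changing environments that have a ``safe'' arm, which is never eliminated.

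\paragraph{Notation:} We write $[n]=\{1,\dots,n\}$ and $L=\log T$, and assume $k\ge2$ and $T\ge3$, so that $L\ge1$. The letter $C$ denotes a constant that depends only on the universal constants $c_0,c_1$ of Definition~\ref{def:gap}.

\section{Problem Setup}
\label{sec:setup}

Agent $j$ has rank $j$, and rank $1$ is the highest. The means $\mu_{j,a,t}\in[0,1]$ are deterministic and satisfy $|\mu_{j,a,t+1}-\mu_{j,a,t}|\le\delta$. If the $i$-th match of Agent $j$ with arm $a$ occurs in round $t$, its reward is $\mu_{j,a,t}+U_{j,a}[i]$. The variables $U_{j,a}[i]$ are independent, centered and $1$-sub-Gaussian. A blocked agent is told that it was blocked and earns $0$.

The stable matching in round $t$ is given by
\[
F_{1,t}=[k],\qquad a^*_{j,t}=\operatorname*{argmax}_{a\in F_{j,t}}\mu_{j,a,t},\qquad F_{j+1,t}=F_{j,t}\setminus\{a^*_{j,t}\},
\]
with ties broken by index. The \emph{loss} of Agent $j$ in round $t$ is the mean of $a^*_{j,t}$ minus the mean of the arm it is matched with, the latter being $0$ if it is blocked. Every loss is at most $1$. The regret $R_j$ is the expected total loss over $T$ rounds.

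\section{Warm-up: \texttt{DNCB-S} with $2$ agents}
\label{sec:two}

\paragraph{Black Board model:} Before each round the agents visit the board in order of rank. An agent writes on it only when it is committed to an arm.

Each agent compares arms using its own rewards. Let $\hat\mu_a(w)$ be the average of its last $w$ rewards from arm $a$, and put
\[
\rho(w)=\sqrt{\frac{8L}{w}},\qquad \buf(w)=\frac2\delta\sqrt{\frac Lw}.
\]
(If $\delta=0$, buffers are infinite and all drift terms below are omitted.)

\begin{definition}[Test]
\label{def:test}
An integer $w\ge1$ is \emph{admissible} if $\buf(w)>kw$. For arms $a\neq b$, the test $(a,b,w)$ \emph{succeeds} if $w$ is admissible, the agent has at least $w$ rewards from each arm, and
\[
\hat\mu_a(w)>\hat\mu_b(w)+4\rho(w)-\delta .
\]
Then $a$ \emph{beats} $b$ from the current round up to round $s+\buf(w)$, where $s$ is the round of the oldest of these $2w$ rewards.
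\end{definition}

\paragraph{Agent 1:} It cycles through the arms that are not currently beaten. While only one such arm remains, it is committed to that arm.

\paragraph{Agent 2:} While Agent 1 is committed, Agent 2 does the same on the other $k-1$ arms. At all other times it is in forced exploration. Algorithm~\ref{algo} gives the details for any rank.

\subsection{Problem Complexity---Dynamic Gap}

\begin{definition}[\citealp{ghosh}]
\label{def:gap}
Let $W(\lambda)=\lceil c_0L/\lambda^2\rceil$. For $\cC\subsetneq[k]$, call $\lambda\in(0,1]$ \emph{feasible} at time $t$ if $W(\lambda)\le t$ and
\[
\frac1{W(\lambda)}\Bigg|\sum_{t'=t-W(\lambda)+1}^{t}(\mu_{j,a,t'}-\mu_{j,b,t'})\Bigg|\ge\lambda
\qquad\text{for all distinct }a,b\in[k]\setminus\cC .
\]
The dynamic gap $\lambda^{\cC}_t[j]$ is the supremum of the feasible $\lambda$. If there is none, it takes the default value $c_1(k-|\cC|)L/t$. We write $\lambda_t[j]=\lambda_t^{\emptyset}[j]$.
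\end{definition}

\begin{remark}
The default value in \citet{kg} carries a square root. All our proofs, including the counterexamples, remain valid with the default $c_1\sqrt{(k-|\cC|)L/t}$, and also with the window $W(\lambda)=\lceil c_0kL/\lambda^2\rceil$.
\end{remark}

The horizon is cut into $m$ consecutive \emph{blocks} of length $\min\{c\,\delta^{-2/3}(kL)^{1/3},T\}$, rounded down but at least $1$. The last block may be shorter. The subscript ``$\min,\ell$'' denotes the minimum over the rounds of block $\ell$. We take $c=1/2$. Our upper bounds also hold for any partition into shorter intervals, so another value of $c$ would only change the constant.

\subsection{Regret Guarantee}

\begin{theorem}[2 agents]
\label{thm:two}
If both agents run Algorithm~\ref{algo}, then $R_1\le C\sum_{\ell=1}^m kL/\lmin[1]$ and
\[
R_2\le C\sum_{\ell=1}^m\bigg\{\frac{kL}{\lmin[2]}+\frac{kL}{(\lmin[1])^2}\bigg\}.
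\]
\end{theorem}

\paragraph{Discussion:} These are the bounds of Theorem 1 of \citet{ghosh}, whose bound on $R_2$ has a third, nonnegative term. Theorem~\ref{thm:two} is the case $N=2$ of Theorem~\ref{thm:gen} and needs no separate proof.

\section{\texttt{DNCB-S} Algorithm with $N$ competing agents}
\label{sec:gen}

\begin{algorithm}[t]
\caption{\texttt{DNCB-S} for the $r$-th Agent}
\label{algo}
\begin{algorithmic}
\STATE \textbf{Input:} horizon $T$, drift limit $\delta$. Set the pointer $x\gets k$.
\STATE \texttt{RANK ESTIMATION()} in rounds $1,\dots,N-1$
\FOR{$t=N,\dots,T$}
\STATE Run all tests $(a,b,w)$. For each pair $(a,b)$ keep the latest expiry time found so far.
\STATE Read the set $\cC$ of arms to which Agents $1,\dots,r-1$ are committed in round $t$.
\IF{$|\cC|<r-1$}
\STATE \textbf{Forced round:} explore $[k]\setminus\cC$ in round robin order, leaving $x$ unchanged.
\ELSE
\STATE \textbf{Free round:} let $A=\{b\notin\cC:\text{no arm }a\notin\cC\text{ beats }b\}$ be the set of \emph{active} arms.
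\STATE If $A$ is empty, set $A\gets[k]\setminus\cC$.
\STATE Move $x$ to the next arm of $A$ in the cyclic order of $[k]$.
\STATE If $A=\{x\}$, write on the board that Agent $r$ is \emph{committed} to $x$ in round $t$.
\STATE Pull $x$.
\ENDIF
\ENDFOR
\end{algorithmic}
\end{algorithm}

\textbf{\texttt{RANK ESTIMATION()}} is unchanged. In round $t\le N-1$, an agent that has never been matched pulls arm $t$, and the others repeat their arm. The agent first matched in round $t$ has rank $t$, and the remaining agent has rank $N$.

After that, an agent is \emph{free} when all higher ranked agents are committed, and \emph{forced} otherwise. A free agent avoids their arms, so it is never blocked. The analysis does not depend on which arm is pulled in a forced round.

\textbf{\textit{Differences from \texttt{DNCB}:}} The original algorithm explores all available arms until one of them beats all the others, whereas ours skips each arm as soon as it is beaten. Arms then have no common phase. We therefore compute the buffer and its admissibility from the window $w$ in place of the phase length, and we reset nothing when a higher ranked agent releases its arm. Finally, $\rho$ is the radius in the appendix of \citet{ghosh}, which is twice the radius in their Definition 1.

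\subsection{Regret Guarantee}

For $r\ge2$ let $\Delta_t[r]=\min_{|\cC|\le r-2}\lambda_t^{\cC}[r]$ and $\tilde\Delta_t[r]=\min_{|\cC|\le r-1}\lambda_t^{\cC}[r]$. Let $\Delta_t[1]=\lambda_t[1]$, as in the two agent bound. Theorem 2 of \citet{ghosh} asserts that, for all $r\ge2$,
\begin{equation}
\label{eq:orig}
\begin{aligned}
R_r\le C\sum_{\ell=1}^m\Big(\frac k{k-r+2}\Big)^{1/3}\bigg\{&\frac{kL}{\Delta_{\min,\ell}[r]}+\frac{kL}{\Delta^2_{\min,\ell}[r-1]}\\
&+\bigg\lceil\Big(\frac{k-r+2}{k-r+1}\Big)^{1/3}\bigg\rceil\frac{(k-r+1)L}{\tilde\Delta_{\min,\ell}[r]}\bigg\}.
\end{aligned}
\end{equation}

\begin{theorem}[$N$ agents]
\label{thm:gen}
If all agents run Algorithm~\ref{algo}, then for every $r\in[N]$,
\begin{equation}
\label{eq:main}
R_r\le C\sum_{\ell=1}^m\bigg\{\frac{kL}{\lmin[r]}+\max_{j<r}\frac{kL}{(\lmin[j])^2}\bigg\},
\end{equation}
where the maximum is $0$ for $r=1$. In particular, \eqref{eq:orig} holds with $\Delta_{\min,\ell}[r-1]$ replaced by $\min_{j<r}\Delta_{\min,\ell}[j]$.
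\end{theorem}

Inequality \eqref{eq:main} is proved in Appendix~\ref{app:main}. The last assertion follows from it, because $\Delta_t[j]\le\lambda_t[j]$, the prefactor in \eqref{eq:orig} is at least $1$, and the third term is nonnegative.

\textbf{Discussion:} Bound \eqref{eq:orig} therefore holds for \texttt{DNCB-S} exactly as written whenever, in each block, Agent $r-1$ has the smallest gap among the higher ranked agents, up to a constant factor. This is automatic for $r=2$. In general, passing to all higher ranked agents costs no factor of $r$ or $k$.

\section{Why corrections are needed}
\label{sec:false}

Both propositions use standard Gaussian noise and means that are constant in time. They hold for any fixed constants $C$ and $c$ and all large $T$. The proofs are in Appendix~\ref{app:false}.

\begin{proposition}[The bound must change]
\label{prop:bound}
Let $N=k=4$. No algorithm, even a centralized one, satisfies \eqref{eq:orig} for both $r=2$ and $r=4$ on all instances.
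\end{proposition}

\begin{proposition}[The algorithm must change]
\label{prop:algo}
Let $N=2$ and $k=3$. There is an instance on which the original \texttt{DNCB} has $R_1=\Omega(T)$, although $\sum_{\ell}kL/\lmin[1]=O(T^{3/4}\log T)$.
\end{proposition}

\section{Conclusion and open problems}

Once arms are snoozed individually, the regret guarantee for competing bandits under slow drift follows from a stationary argument applied block by block. Like the two theorems we set out to prove, our results assume a black board and a known $\delta$. We have not addressed the removal of the black board, which \citet{ghosh} discuss separately. It would be interesting to know whether \eqref{eq:main} can be achieved from collision feedback alone.

\appendix

\section{Proof of Theorems~\ref{thm:two} and~\ref{thm:gen}}
\label{app:main}

Fix an agent $r$ and a block $I$, with index $\ell$ and length $h$. We show that the expected loss of Agent $r$ in $I$ is at most $C$ times the $\ell$-th summand of \eqref{eq:main}.

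Short blocks are immediate. If $h\le kL$, then at the last round $t\ge h$ of $I$ we have $\lambda_t[r]\le\max\{1,c_1\}\,kL/h$. So the loss is at most $h\le CkL/\lmin[r]$. From now on assume $h>kL$, and put
\[
\eps=\sqrt{kL/h}<1 .
\]

\subsection{Technical Preliminaries}

The block length satisfies $8\delta^2h^3\le kL$. This gives $2\delta h\le\eps$, and also $\buf(w)^2\cdot kw=4kL/\delta^2>(3h)^3$. By the latter,
\begin{equation}
\label{eq:adm}
kw\le3h\quad\Longrightarrow\quad w\text{ is admissible}\quad\Longrightarrow\quad\buf(w)>3h .
\end{equation}

Let $\cE$ be the event that, for all $j$, $a$ and $w$, every average of $w$ consecutive terms of $U_{j,a}[1],\dots,U_{j,a}[T]$ is at most $\rho(w)$ in absolute value. There are at most $NkT^2$ such averages, and each violates the bound with probability at most $2e^{-w\rho(w)^2/2}=2T^{-4}$. Hence $\mathbb P(\cE^c)\le2Nk/T^2$.

We work on $\cE$ until Section~\ref{sec:total}. If all rewards used in a test $(a,b,w)$ of Agent $j$ were received within $D$ rounds of round $t$, then the noise and drift bounds give
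\begin{equation}
\label{eq:est}
\big|(\hat\mu_a(w)-\hat\mu_b(w))-(\mu_{j,a,t}-\mu_{j,b,t})\big|\le2\rho(w)+2\delta D .
\end{equation}

\begin{lemma}[A test is correct on the whole block]
\label{lem:sound}
If $a$ beats $b$ for Agent $j$ in some round of $I$, then $\mu_{j,a,t}>\mu_{j,b,t}$ for every $t\in I$.
\end{lemma}

\begin{proof}
Let $(a,b,w)$ be the test responsible. In that round its rewards are at most $\buf(w)$ rounds old, so they lie within $\buf(w)+h-1$ rounds of $t$. By \eqref{eq:est}, and since $h<\buf(w)/3$ by \eqref{eq:adm},
\[
\mu_{j,a,t}-\mu_{j,b,t}>2\rho(w)-2\delta\big(\buf(w)+h\big)\ge\Big(2\sqrt8-\frac{16}3\Big)\sqrt{\frac Lw}>0 .\qedhere
\]
\end{proof}

In particular the best available arm of a free agent is active, so the agent can commit to no other arm. By induction on $j$, \emph{whenever Agent $j$ is free in a round $t\in I$, its available set $[k]\setminus\cC$ equals $F_{j,t}$}. Call a pull made in a free round of $I$ a \emph{free pull}.

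\begin{lemma}[Elimination inequality]
\label{lem:pull}
Suppose that $F_{j,t}$ is the same set $F$ for all $t\in I$. Then the $n$-th free pull of any arm $b$ by Agent $j$ has loss at most $25\max\{\sqrt{L/n},\eps\}$.
\end{lemma}

\begin{proof}
Losses are at most $1$, so we may assume $n\ge2$. Let $t$ be the round of the pull and $a=a^*_{j,t}$. We may assume $a\ne b$. By Lemma~\ref{lem:sound}, no arm of $F$ beats $a$ in any round of $I$. Thus $a$ is active in every free round of $I$, and the pointer stops at $a$ between any two free pulls of $b$. So before round $t$, each of $a$ and $b$ has given at least $n-1$ rewards within $I$.

Let $w=\min\{n-1,\lceil h/k\rceil\}$. The last $w$ rewards of both arms lie in $I$. Since $kw\le2h$, \eqref{eq:adm} shows that $w$ is admissible and $\buf(w)>h$. If the test $(a,b,w)$ had succeeded in round $t$, then $a$ would beat $b$ in that round and $b$ would not be pulled. So the test failed, and \eqref{eq:est} gives
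\[
\mu_{j,a,t}-\mu_{j,b,t}\le6\rho(w)+2\delta h\le6\rho(w)+\eps .
\]
Finally $w\ge\min\{n/2,h/k\}$, so $\rho(w)\le4\max\{\sqrt{L/n},\eps\}$.
\end{proof}

\subsection{Regret of Agent $r$ in one block}

Define
\[
\gamma_j=\min_{t\in I}\ \min_{a\ne b}|\mu_{j,a,t}-\mu_{j,b,t}|,\qquad\Gamma_j=\max\{\gamma_j,25\eps\}.
\]
We claim that the loss of Agent $r$ in $I$, apart from rank estimation, is at most
\begin{equation}
\label{eq:block}
C\bigg\{\frac{kL}{\Gamma_r}+\max_{j<r}\frac{kL}{\Gamma_j^2}\bigg\}.
\end{equation}

If $\gamma_j\le25\eps$ for some $j<r$, the trivial bound $h=kL/\eps^2=625\,kL/\Gamma_j^2$ suffices. So let $\Gamma_j=\gamma_j>25\eps$ for all $j<r$. A difference of two means changes by at most $2\delta h\le\eps$ within $I$, so these agents keep their preference orders throughout $I$. Hence $F_{j,t}$ is constant on $I$ for every $j\le r$, and Lemma~\ref{lem:pull} applies to all of them. In particular, for $j\le r$,
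\begin{equation}
\label{eq:count}
\text{if the $n$-th free pull of an arm has loss at least $g>25\eps$, then $n\le625L/g^2$.}
\end{equation}

\paragraph{Forced Exploration.}
When Agent $r$ is forced, the highest ranked uncommitted agent $j<r$ is free. So we count the rounds in which a given $j<r$ is free and uncommitted.

The available arm that is $i$ places below its best one has loss at least $i\gamma_j$. By \eqref{eq:count}, Agent $j$ makes at most $\sum_{i\ge1}625L/(i\gamma_j)^2\le1250L/\gamma_j^2$ suboptimal free pulls. When it is free and uncommitted it has at least two active arms, so it does not repeat its previous free pull. Unless this is its first free pull in $I$, one of these two pulls is therefore suboptimal. This leaves at most $1+2500L/\gamma_j^2\le2501L/\gamma_j^2$ such rounds.

There are fewer than $k$ agents $j<r$, and each forced round costs at most $1$. The total is within the second term of \eqref{eq:block}.

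\paragraph{Free rounds.}
We use $\sum_{1\le n\le M}n^{-1/2}\le2\sqrt M$. Suppose first that $\gamma_r>25\eps$. A free pull with positive loss has loss at least $\gamma_r$. By \eqref{eq:count} and Lemma~\ref{lem:pull}, the total loss is at most
\[
k\sum_{n\le625L/\gamma_r^2}25\sqrt{L/n}\le1250\,\frac{kL}{\Gamma_r}.
\]
Suppose instead that $\gamma_r\le25\eps$, and let $n_b$ be the number of free pulls of arm $b$, so that $\sum_bn_b\le h$. By Lemma~\ref{lem:pull} and the Cauchy--Schwarz inequality, the total loss is at most
\[
25\eps h+50\sum_b\sqrt{Ln_b}\le75\sqrt{kLh}=1875\,\frac{kL}{\Gamma_r}.
\]
This proves \eqref{eq:block}.

\subsection{Total Regret up to time $T$}
\label{sec:total}

Rank estimation adds at most $k$ to the loss in $I$. The event $\cE^c$ adds at most $2Nkh/T^2\le2k$ to its expectation, since $N\le k<h\le T$. As $\Gamma_r\le25$, both are absorbed by the first term of \eqref{eq:block}.

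It remains to check that $\lmin[j]\le C\,\Gamma_j$ for every $j$. Consider the last round $t\ge h$ of $I$. The default value of $\lambda_t[j]$ is at most $c_1\eps$. If some $\lambda>\eps$ is feasible at $t$, then $W(\lambda)\le(c_0+1)h$. Its window and $I$ both end at $t$, so any round of one is within $(c_0+1)h$ rounds of any round of the other. Applying feasibility to the pair of arms that attains $\gamma_j$ gives
\[
\lambda\le\gamma_j+2\delta(c_0+1)h\le\gamma_j+(c_0+1)\eps .
\]
In all cases $\lmin[j]\le\lambda_t[j]\le C\,\Gamma_j$. Substituting in \eqref{eq:block} and summing over the blocks gives \eqref{eq:main}. \qed

\section{Proof of Propositions~\ref{prop:bound} and~\ref{prop:algo}}
\label{app:false}

Put $\eta=T^{-1/4}$ and let $T\to\infty$. If the means of Agent $j$ are constant in time and pairwise at least $\gamma$ apart, then
\begin{equation}
\label{eq:static}
\lambda_t^{\cC}[j]\ge\gamma\quad\text{for }t\ge W(\gamma),\qquad\text{and}\qquad\lambda_t^{\cC}[j]=\Omega(\gamma^2)\quad\text{for all }t .
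\end{equation}
Indeed, $\gamma$ is feasible for $t\ge W(\gamma)$. For smaller $t$, any feasible $\lambda$ exceeds $\gamma$, and the default value is $\Omega(\gamma^2)$ because $t=O(L/\gamma^2)$.

\subsection{Proof of Proposition~\ref{prop:bound}}

Take $\delta=T^{-2}$, so that there is a single block. Each Agent $j\in\{1,3,4\}$ has mean $1$ on arm $j$ and means $0,\frac14,\frac12$ on the other arms. Two instances $\nu$ and $\nu'$ differ only in the means of Agent 2:
\[
\nu:\ \big(0,\ \tfrac12+\eta,\ \tfrac14,\ \tfrac12\big),\qquad
\nu':\ \big(0,\ \tfrac12+\eta,\ \tfrac14,\ \tfrac12+2\eta\big).
\]
Suppose an algorithm satisfies \eqref{eq:orig} for $r=2$ and $r=4$. The bound for $r=4$ involves only Agents 3 and 4. Thus \eqref{eq:static} gives $R_4(\nu)=O(L)$ and $R_2(\nu')=O(L/\eta^2)=O(L\sqrt T)$.

Let $n$ be the number of rounds in which Agent 2 is matched with arm 4. In $\nu$ the stable arm of Agent 4 is arm 4, its favorite. Its loss is never negative, and is at least $\frac12$ in each of these $n$ rounds. So $\mathbb E_\nu[n]=O(L)$, and $\mathbb P_\nu(n>T/2)\to0$ by Markov's inequality.

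Only the rewards of Agent 2 from arm 4 have different laws in the two instances. The chain rule for relative entropy (as in \citealp[Lemma 15.1]{ls}) shows that the laws of the full history satisfy
\[
\mathrm{KL}(\mathbb P_\nu\,\|\,\mathbb P_{\nu'})=\tfrac12(2\eta)^2\,\mathbb E_\nu[n]\to0 .
\]
By Pinsker's inequality, $\mathbb P_{\nu'}(n>T/2)\to0$ as well. But in $\nu'$ arm 4 is both the stable arm and the favorite arm of Agent 2, and every round without it costs at least $\eta$. Hence $R_2(\nu')\ge(\frac12-o(1))\,T^{3/4}$, a contradiction. \qed

\subsection{Proof of Proposition~\ref{prop:algo}}

In the original algorithm, Agent 1 cycles through all arms until it commits. Its test asks for an arm $a$ with $\hat\mu_a(w)>\hat\mu_b(w)+4\rho_0(w)-\delta$ for all $b\ne a$. Here $\rho_0(w)=\sqrt{2L/w}$, and $w$ is at most the length $\Lambda$ of the current phase. After a success it commits only if $(2/\delta)\sqrt{kL/\Lambda}>\Lambda$. Using $\rho$ in place of $\rho_0$ only makes success harder, so the argument below covers that reading too.

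Give Agent 1 the constant means $(\frac12+\eta,\frac12,0)$, give Agent 2 any constant means, and let the drift limit be $\delta=\eta^3$. Along the deterministic cyclic schedule, the noise in $\hat\mu_a(w)-\hat\mu_b(w)$ is Gaussian with variance $2/w$. It exceeds $3\rho_0(w)$ with probability at most $T^{-9/2}$. By a union bound over rounds, windows and pairs, with probability $1-o(1)$ this never happens.

On that event, consider a successful test. The mean of the winning arm exceeds that of some other arm by at most $\eta$, so $\rho_0(w)<\eta+\delta\le2\eta$. Therefore $\Lambda\ge w>L/(2\eta^2)$, and for $L\ge10$,
\[
\frac2\delta\sqrt{\frac{3L}\Lambda}<\frac{2\sqrt6}{\eta^2}<\Lambda .
\]
So Agent 1 never commits. It pulls arm 3 in a third of the rounds, and $R_1=\Omega(T)$.

On the other hand, the blocks have length $\Theta(L^{1/3}/\eta^2)$, so $m=O(\sqrt T)$. Only $O(L)$ blocks meet the first $W(\eta)$ rounds. By \eqref{eq:static}, each of these contributes $O(L/\eta^2)$ to $\sum_\ell kL/\lmin[1]$, and every other block contributes $O(L/\eta)$. The sum is $O(L^2\sqrt T+LT^{3/4})=O(T^{3/4}\log T)$. \qed

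\end{document}
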